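\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Lyapunov iteration for LQ control of switching diffusions\\
can take exponentially many steps in the state dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many Lyapunov equations the quasi-linearization method (Kleinman's policy iteration) must solve for an infinite horizon discounted linear-quadratic (LQ) problem with regime switching and positive definite weights. Let $n$ be the state dimension, let the initial feedback cost at most $\kappa$ times the optimum, and count the steps needed to come within a factor two of the optimum. With $M$ regimes, $\lceil21Mn^2\log\kappa\rceil$ steps suffice. Our main result shows that no bound polynomial in $n$ and $\log\kappa$ holds uniformly in the Markov chain. For all integers $n\ge3$ and $L\ge2$, we construct a problem with $\log\kappa=O(n^3L\log L)$ that needs at least $L^{n-2}$ steps. These problems have a scalar control, control-dependent noise, many regimes and widely separated transition rates. We also prove that $\lceil(8\kappa)^{2n}\log\kappa\rceil$ steps suffice for every chain and every discount factor, and that $\lceil\log_2\kappa\rceil$ steps suffice when $n=1$.
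\end{abstract}

\section{Introduction}

An infinite horizon linear-quadratic (LQ for short) control problem is solved by an algebraic Riccati equation (ARE for short). The classical way to compute its solution, due to Kleinman \cite{Kleinman} and Wonham \cite{Wonham}, is to evaluate a feedback by a Lyapunov equation, improve the feedback, and repeat. This is both Newton's method and policy iteration. It converges monotonically, also in the presence of multiplicative noise and regime switching; see Damm and Hinrichsen \cite{DH} and Dragan et al.\ \cite{DMS}. For a recent infinite dimensional version, see Reis \cite{Reis}.

Ding, Li, Lv and Xu \cite{DLLX} use this iteration, started from the zero feedback, to solve the AREs of a discounted LQ problem for mean-field switching diffusions. They close by pointing to the difficulty of computing the solution when the chain has many states or several time scales. A large chain certainly makes each Lyapunov equation larger. We ask whether it also increases the \emph{number} of Lyapunov equations to be solved.

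Global linear rates for the discrete time iteration were obtained by Fazel et al.\ \cite{FGKM} and Krauth et al.\ \cite{KTR}, and for Markov jump systems by Jansch-Porto et al.\ \cite{JHD}. These rates involve the conditioning of the coefficients and degenerate as time scales separate. We use only the state dimension $n$ and the ratio $\kappa$ of the initial cost to the optimal cost. Neither depends on the choice of coordinates or units.

For positive definite weights, we prove the following about the number of steps needed to come within a factor two of the optimum.
\begin{itemize}
\item \emph{Lower bound.} For $n\ge3$ and $L\ge2$, there are problems with $\log\kappa=O(n^3L\log L)$ that need $L^{n-2}$ steps. They satisfy the assumptions of \cite{DLLX} and have control-dependent noise. In particular, $2^{n-2}$ steps can be needed when $\log\kappa=O(n^3)$.
\item \emph{The chain is the cause.} With $M$ regimes, $\lceil21Mn^2\log\kappa\rceil$ steps suffice. Without switching, this is $O(n^5)$ when $\log\kappa=O(n^3)$.
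\item \emph{The damage is limited.} For every chain, $\lceil(8\kappa)^{2n}\log\kappa\rceil$ steps suffice, and the constant of quadratic convergence depends only on $n$. For $n=1$, $\lceil\log_2\kappa\rceil$ steps suffice.
\end{itemize}

Exponential lower bounds for policy iteration are known for parity games (Friedmann \cite{Friedmann}) and finite Markov decision processes (Fearnley \cite{Fearnley}). They use discrete choices of action, which LQ problems lack. Esparza et al.\ \cite{EKL} showed that Newton's method for monotone polynomial systems can be exponentially slow at a singular fixed point. Our AREs are nonsingular, and the mechanism is different.

The upper bounds for general $n$ adapt the Bellman function with a parameter used by Culiuc and Treil \cite{CT} for the matrix Carleson embedding, which goes back to Nazarov et al.\ \cite{NPTV}. For one regime, the gain estimate behind \eqref{local} is close to the balanced truncation bound in Benner et al.\ \cite{BDR}. Counting steps by a log-determinant is familiar from interior point methods \cite{NN}. The separation of time scales in our examples follows the singular perturbation approach of Yin and Zhang \cite{YZ}.

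Section \ref{sec:form} formulates the problem and states the results. Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:prog} shows how extra regimes can change the weights from one step to the next. Section \ref{sec:tree} computes the iteration for a chain with many time scales. Sections \ref{sec:hold} and \ref{sec:clock} prove the lower bound, and Section \ref{sec:end} concludes.

\section{Problem formulation}\label{sec:form}

Let $\alpha$ be a Markov chain on $\{1,\dots,M\}$ with generator $(\lambda_{ij})$, let $W$ be an independent scalar Brownian motion, and let $r\ge0$. The state $X\in\mathbb R^n$ satisfies
\[
dX=[A(\alpha)X+B(\alpha)u]\,dt+[C(\alpha)X+D(\alpha)u]\,dW,
\]
and the cost is $E\int_0^\infty e^{-rt}\ell(\alpha)[X,u]\,dt$. Each $\ell(i)$ is a \emph{positive definite} quadratic form in $(x,u)$. The cost is \emph{standard} if $\ell[x,u]=\langle Qx,x\rangle+\langle Ru,u\rangle$ with $Q,R>0$. In the absence of mean-field terms, the assumption of \cite{DLLX} on the discount factor is
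\begin{equation}\label{H1}\tag{H1}
A(i)+A^\top(i)+C^\top(i)C(i)<rI\quad\text{for all }i.
\end{equation}

For a tuple $F=(F(i))$ of symmetric matrices, write $F[x]=\langle Fx,x\rangle$ and $F[x;y]=\langle Fx,y\rangle$. We use the same notation for other quadratic forms and usually omit the regime $i$. Put
\[
\cD F[x,u]=2\langle Fx,Ax+Bu\rangle+F[Cx+Du]+\sum_j\lambda_{ij}F(j)[x]-rF[x].
\]
For $P\ge0$, completing the square in $u$ defines $\widetilde R(P)>0$, $\Theta(P)$ and $\rho(P)$ by
\begin{equation}\label{square}
\cD P[x,u]+\ell[x,u]=\widetilde R(P)[u-\Theta(P)x]-\rho(P)[x].
\end{equation}
The ARE is $\rho(P)=0$.

A feedback $\Theta=(\Theta(i))$ is \emph{stabilizing} if its closed loop has $E\int_0^\infty e^{-rt}|X|^2dt<\infty$ for all initial data. In that case It\^o's formula gives $F[x]=-E\int_0^\infty e^{-rt}\cD F[X,\Theta X]\,dt$, so $\cD F[x,\Theta x]\le0$ for all $x$ and $i$ implies $F\ge0$. Conversely, $\Theta$ is stabilizing if $\cD F[x,\Theta x]$ is negative definite for some $F\ge0$.

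Starting from a stabilizing $\Theta_0$, the \emph{Lyapunov iteration} is
\begin{equation}\label{iter}
\cD P_k[x,\Theta_kx]+\ell[x,\Theta_kx]=0,\qquad \Theta_{k+1}=\Theta(P_k).
\end{equation}
Taking $u=\Theta_kx$ in \eqref{square} gives $\rho(P_k)\ge0$. Taking $u=\Theta_{k+1}x$ then shows that $\Theta_{k+1}$ is stabilizing and that
\begin{equation}\label{step}
\cD(P_k-P_{k+1})[x,\Theta_{k+1}x]=-\rho(P_k)[x].
\end{equation}
Hence $P_k$ decreases to a solution $P_*>0$ of the ARE, which is the optimal cost. We call $F$ a \emph{subsolution} if $\cD F+\ell\ge0$. Since $\Theta(P_*)$ is stabilizing, every subsolution satisfies $F\le P_*$.

Let $\kappa_k$ be the least number with $P_k\le\kappa_kP_*$ in all regimes, and let
\[
N=\min\{k:\kappa_k\le2\}.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. For every $r\ge0$ and all integers $n\ge3$ and $L\ge2$, there is a problem with state dimension $n$, finitely many regimes, a scalar control and a standard cost, satisfying \eqref{H1}, for which the iteration started from $\Theta_0=0$ has
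\[
\log\kappa_0\le C_0n^3L\log L\qquad\text{and}\qquad N\ge L^{n-2}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every problem with positive definite $\ell$ and every stabilizing $\Theta_0$, the following hold.
\begin{itemize}
\item[(i)] $\kappa_{k+1}-1\le(1-(8\kappa_k)^{-2n})(\kappa_k-1)$, and $N\le\lceil(8\kappa_0)^{2n}\log\kappa_0\rceil$.
\item[(ii)] $\kappa_{k+1}-1\le e^2n^2(\kappa_k-1)^2$, and $N\le\lceil21Mn^2\log\kappa_0\rceil$.
\item[(iii)] If $n=1$, then $1-\kappa_{k+1}^{-1}\le(1-\kappa_k^{-1})^2$, and $N\le\lceil\log_2\kappa_0\rceil$.
\end{itemize}
\end{theorem}

\begin{remark}
The first ARE of \cite{DLLX} is $\rho(P)=0$. The second has the same form, with $A+\widehat A$ in place of $A$, no diffusion, and the cost
\[
(Q+\widehat Q)[x]+R[u]+P_*[(C+\widehat C)x+Du].
\]
So Theorem \ref{thm:upper} applies to \eqref{iter} for both AREs when $Q,R>0$ and $\widehat Q\ge0$. The problems of Theorem \ref{thm:lower} are instances of that model with zero mean-field coefficients.
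\end{remark}

\begin{remark}
The lower bound is exponential in the state dimension, not in the size of the input. By Theorem \ref{thm:upper}(ii), such examples must have exponentially many regimes. We do not estimate the size of their coefficients.
\end{remark}

\section{Upper bounds}\label{sec:upper}

\begin{lemma}\label{lem:env}
Let $F_1,F_2,F_3$ be symmetric, and suppose that
\[
F[x]=\min_y\{F_1[x]+2F_2[x;y]+F_3[y]\}
\]
exists for all $x$ in all regimes. If $y$ is a minimizer, then for any $\zeta=(x,u)$ and $\zeta'=(y,u')$,
\[
\cD F[\zeta]\le\cD F_1[\zeta]+2\cD F_2[\zeta;\zeta']+\cD F_3[\zeta'].
\]
\end{lemma}
\begin{proof}
We have $F_2x+F_3y=0$ and $Fx=F_1x+F_2y$. So the drift terms on the two sides agree, as do the terms containing $r$ and $\lambda_{ii}$. For the diffusion terms, and for the terms containing $\lambda_{ij}\ge0$ with $j\ne i$, the inequality follows from the definition of $F$ as a minimum.
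\end{proof}

For $F,G\ge0$, the parallel sum is $(F\!:\!G)[x]=\min_{y+z=x}\{F[y]+G[z]\}$. It satisfies $0\le F\!:\!G\le F$, and equals $(F^{-1}+G^{-1})^{-1}$ if $F,G>0$. Lemma \ref{lem:env} gives
\begin{equation}\label{par}
\cD(F\!:\!G)[y+z,u_1+u_2]\le\cD F[y,u_1]+\cD G[z,u_2]\qquad\text{whenever }Fy=Gz.
\end{equation}

\begin{lemma}\label{lem:extra}
Let $Z$ be diagonalizable with eigenvalues $\delta_1,\dots,\delta_n\ge0$, let $\rho\ge0$ be a matrix, and let $a>0$. Let $\mathsf m_a$ be the law of $a(1+\xi^2)$, where $\xi$ is standard Cauchy. Then
\[
\rho[x]\le\frac1{4a}\prod_j\Big(\sqrt{a\delta_j}+\sqrt{1+a\delta_j}\Big)^4\int s\,\rho[(I+sZ)^{-1}x]\,\mathsf m_a(ds).
\]
\end{lemma}
\begin{proof}
Let $\phi(s)=\rho^{1/2}(I+sZ)^{-1}x$. If $\phi(\infty)\ne0$, the integral is infinite. Otherwise $\phi(s)=O(1/s)$. With $w_j=(1+1/(a\delta_j))^{1/2}$, the function
\[
\Phi(w)=(1+w)\,\phi(a(1-w^2))\prod_{\delta_j>0}\frac{w_j-w}{w_j+w}
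\]
is then bounded and analytic in the right half-plane. Poisson's formula gives $|\Phi(1)|^2\le E|\Phi(\mathrm i\xi)|^2$, which is the assertion.
\end{proof}

For the rest of this section, fix $k$ and write
\[
P=P_k,\quad\Delta=P_k-P_{k+1},\quad\Theta=\Theta_{k+1},\quad\rho=\rho(P_k),\quad U[x,u]=\widetilde R(P)[u-\Theta x].
\]

\begin{lemma}\label{lem:contr}
If $0<\gamma<1$ and some $F\ge0$ satisfies $\cD F\le U-\rho/\gamma$, then $P_{k+1}-P_*\le\gamma(P_k-P_*)$.
\end{lemma}
\begin{proof}
Let $G=\frac{\Delta}{1-\gamma}\!:\!F$. By \eqref{step} and \eqref{par} with $u_1=\Theta y$,
\[
\cD G[x,u]\le U[x,u]-\frac{\rho[y]}{1-\gamma}-\frac{\rho[z]}\gamma\le U[x,u]-\rho[x].
\]
By \eqref{square}, $P-G$ is a subsolution. Hence $P-P_*\le G\le\Delta/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) For $s\ge2$ let $G_s=(sP_*^{-1}-(s-1)P^{-1})^{-1}$. Then $0<G_s\le P_*$ and $G_s\!:\!\frac P{s-1}=P_*/s$. Put $Z=P_*^{-1}P-I$ and
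\[
y=(s-1)P^{-1}G_sx=(s-1)(I+sZ)^{-1}x.
\]
With $\zeta=(x,u)$ and $\zeta'=(y,\Theta y)$, inequality \eqref{par} and the convexity of $\ell$ give
\[
\cD G_s[\zeta]-\frac{\rho[y]+\ell[\zeta']}{s-1}\ge\frac{\cD P_*[\zeta+\zeta']}s\ge-\frac{\ell[\zeta+\zeta']}s\ge-\ell[\zeta]-\frac{\ell[\zeta']}{s-1}.
\]
Hence $\cD G_s[\zeta]+\ell[\zeta]\ge\frac s2\rho[(I+sZ)^{-1}x]$. Let $G=\int G_s\,\mathsf m_2(ds)$. Since $(\sqrt{2\delta}+\sqrt{1+2\delta})^2\le8(1+\delta)$, Lemma \ref{lem:extra} gives $\cD G+\ell\ge4\beta\rho$, where $\beta=(8\kappa_k)^{-2n}$. Lemma \ref{lem:contr} therefore applies with $F=P-G$ and $\gamma=(1+4\beta)^{-1}\le1-\beta$. This proves (i).

(ii) We may assume $\Delta\ne0$, since otherwise $\rho=0$ and $P=P_*$. Let $F_s=(s\Delta)\!:\!P$ and $Z=P^{-1}\Delta$. We have $\cD P\le U$. So \eqref{step} and \eqref{par}, with $y=(I+sZ)^{-1}x$ and $u_1=\Theta y$, give
\[
\cD F_s[x,u]\le U[x,u]-s\,\rho[(I+sZ)^{-1}x].
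\]
Let $\nu$ be the maximum over the regimes of $\sum_j\sqrt{\delta_j}$, where the $\delta_j$ are the eigenvalues of $Z$. For $a=1/(4\nu^2)$, the constant in Lemma \ref{lem:extra} is at most $e^{4\nu\sqrt a}/(4a)=e^2\nu^2$. Lemma \ref{lem:contr} with $F=\int F_s\,\mathsf m_a(ds)$ yields
\begin{equation}\label{local}
P_{k+1}-P_*\le\gamma_k(P_k-P_*),\qquad\gamma_k=e^2\nu^2;
\end{equation}
this is trivial if $\gamma_k\ge1$. Since $\delta_j\le\kappa_k-1$, the first claim follows. Moreover,
\[
\nu^2\le n\sum_i\operatorname{tr}Z(i)\le n\sum_i\log\frac{\det P_k(i)}{\det P_{k+1}(i)},
\]
so $\sum_k\gamma_k\le e^2Mn^2\log\kappa_0$. By the inequality of arithmetic and geometric means,
\[
\kappa_k-1\le(e^2Mn^2k^{-1}\log\kappa_0)^k\kappa_0.
\]
This is at most $1$ for $k\ge e^3Mn^2\log\kappa_0$.

(iii) We have $-(P^2/P_*)[x]=\min_y\{P_*[y]-2P[x;y]\}$, with minimizer $y=Px/P_*$. Apply Lemma \ref{lem:env} with $\zeta=(x,\Theta x)$ and $\zeta'=(y,\Theta(P_*)y)$. By \eqref{square},
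\[
\cD(P^2/P_*)[\zeta]\ge-2\ell[\zeta;\zeta']-2\rho[x;y]+\ell[\zeta']\ge-\ell[\zeta]-2\kappa_k\rho[x].
\]
Thus $G=(2\kappa_kP-P^2/P_*)/(2\kappa_k-1)$ satisfies $\cD G[\zeta]+\ell[\zeta]\le0$. Hence $P_{k+1}\le G\le\kappa_k^2(2\kappa_k-1)^{-1}P_*$, which is the first claim. The second follows by iterating it.
\end{proof}

\section{Problems with programmed weights}\label{sec:prog}

The lower bound rests on the following effect. Consider $\dot z=u$ with cost $z^2+Ru^2$, at its optimum for $R=1$. If $R$ suddenly falls to $1/K$, the next gain is about $K/2$, whereas the new optimal gain is $\sqrt K$. Recovery takes about $\frac12\log_2K$ steps. Meanwhile, a slower part of the system that acts through $z$ is almost frozen. If that part also has too large a gain, it freezes a still slower part. We shall use different regimes to repeat this effect $L$ times on each of the time scales. First we show how weights can be made to fall.

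Replacing $A$ by $A-\frac r2I$, we assume from now on that $r=0$. Fix $n\ge3$ and $\kappa>1$. A problem is \emph{admissible} if it has state dimension $n$, a scalar control and a standard cost, satisfies \eqref{H1}, and has $\kappa_0\le\kappa$ for $\Theta_0=0$.

A sequence $(y_k)_{k\ge0}$ is \emph{realizable} if it is a pointwise limit of sequences $(P_k(i)[x])_{k\ge0}$ coming from admissible problems. Realizable sequences are nonnegative and nonincreasing. Their positive multiples and pointwise limits are realizable.

A \emph{programmed problem} consists of a finite chain, dynamics $\dot z=Az+Bu$ on $\mathbb R^d$ with scalar $u$, and an initial feedback with $A+B\Theta_0$ Hurwitz. Here $A,B,\Theta_0$ do not depend on the regime. At step $k$, both parts of \eqref{iter} use the cost
\[
\ell_k(i)=\sum_jq_{j,k}(i)\,l_j(z,u)^2,
\]
where the linear forms $l_j$ span the dual of $\mathbb R^{d+1}$. Each sequence $(q_{j,k}(i))_k$ is the sum of a constant $q_j^\flat(i)>0$, its \emph{floor}, and finitely many realizable sequences. As the weights do not increase, all the feedbacks are stabilizing.

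\begin{lemma}\label{lem:prog}
Suppose that at most $n-d$ of the forms $l_j$ involve $u$, that $q_{j,0}<\kappa q_j^\flat$ for all $j$, and that $P_0<\kappa F$ for some subsolution $F$ of the problem with the floor weights. Then every sequence $(P_k(i)[z])_k$ of the programmed problem is realizable.
\end{lemma}
\begin{proof}
It suffices to approximate finitely many iterates. These depend continuously on the data, because the Lyapunov operators involved are nonsingular.

\emph{Step 1: moving the weights to the state.} Substituting $u+\Theta_0z$ for $u$, we may assume $\Theta_0=0$. For each $l_j$ involving $u$, add a coordinate
\[
dw_j=-\nu w_j\,dt+\sqrt{2\nu}\,l_j(z,u)\,dW,
\]
and replace $l_j^2$ by $w_j^2$ in the cost. Add $\delta(|z|^2+u^2)$ to the cost. Fill up the dimension to $n$ with decoupled stable coordinates of unit weight.

The matrices $P_k$ are now block diagonal, with $w_j$-entry $(q_{j,k}+o(1))/(2\nu)$ as $\nu\to\infty$. So the $z$-block follows the programmed iteration with a cost that tends to $\ell_k$ as $\nu\to\infty$ and $\delta\to0$.

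Define $F'$ to be $(1-\epsilon)F$ on the $z$-block, and the value for the floor weights on the other blocks. For small $\epsilon,\delta$ and large $\nu$, it is a subsolution for the floor weights, and $P_0<\kappa F'$. Fix such parameters. The uncontrolled dynamics is mean-square stable and independent of the regime. Hence \eqref{H1} holds after a linear change of coordinates.

\emph{Step 2: producing the weights.} The cost is now a fixed standard cost plus finitely many terms $y_k\langle l,x\rangle^2$. Each term belongs to one regime $i$, and has $|l|=1$ and $(y_k)$ realizable. For each term, take a separate admissible problem with a regime $i'$ such that $P_k(i')[l]$ approximates $y_k$. This is possible after rotating its coordinates and scaling its cost.

Add an entry regime with $B=C=D=0$, $A=-\delta'I-\nu'(I-ll^\top)$ and cost $\delta'(|x|^2+u^2)$, from which the chain jumps to $i'$ at rate one. As $\nu'\to\infty$ and $\delta'\to0$, the iterates in the entry regime tend to $P_k(i')[l]\,ll^\top$. Both $P_0$ and $P_*$ there are obtained by applying one positive linear map to $P_0(i')+\delta'I$ and $P_*(i')+\delta'I$, respectively. So $P_0\le\kappa P_*$ there too.

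Multiply all costs in the added regimes by $1/\vartheta$, and let $i$ jump to the entry regime at rate $\vartheta$. The chain never returns, so the feedbacks and cost ratios in the added regimes are unchanged. As $\vartheta$ and the approximation errors tend to zero, the iterates in the original regimes tend to those of Step 1.

Finally, fix a small $\epsilon'>0$. For small $\vartheta$, the tuple $(1-\epsilon')F'$, extended by zero to the added regimes, is a subsolution, because the floor cost is positive definite. Thus $P_0\le\kappa P_*$ in all regimes, and the resulting problem is admissible.
\end{proof}

\section{A chain with many time scales}\label{sec:tree}

Let $d\ge2$ and $b\ge1$. The regimes are the words $(i_2,\dots,i_d)$ with letters in $\{0,\dots,b-1\}$. The letter $i_j$ is redrawn uniformly at rate $\mu_j$. The prefixes $(i_2,\dots,i_j)$ are the nodes of level $j$ of a tree. Its root $o$ is the empty word, of level $1$, and its leaves are the regimes.

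Each node $v$ has a weight $q_v>0$, nonincreasing in $k$, and siblings have equal weights. In a given regime, $q_j$ denotes the weight of its prefix of level $j$. With $z_d=u$ and a constant $q_0>0$, consider
\begin{equation}\label{tree}
\dot z_0=-\tfrac12\omega_0z_0,\qquad\dot z_j=\omega_jz_{j+1}\quad(1\le j<d),\qquad\ell_k=\sum_{j=0}^dq_jz_j^2.
\end{equation}
The initial feedback is $u=z_0-z_1-\dots-z_{d-1}$. We pass to the limit in which all the successive ratios in
\[
\omega_0\ll\omega_1\ll\mu_2\ll\omega_2\ll\dots\ll\omega_{d-1}\ll\mu_d
\]
tend to infinity.

To describe the limit, we define inner product spaces $\cV_v$, each with a unit vector $\one$. For a leaf, $\cV_v=\mathbb R$ and $\one=1$. For a node $v$ with children $c$, let $\cU_v=\bigoplus_c\cV_c$, with the inner product averaged over the children and with $\one=(\one)_c$. Put $h=q_v/q_c$. Give $\mathbb R\times\cU_v$ the norm $\|(s,f)\|^2=s^2+\|f\|^2/h$, and set
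\[
\cV_v=\{(s,f):\langle f,\one\rangle=0\},\qquad\one=(1,0).
\]
The norms depend on $k$, but the spaces and the functionals $\langle\cdot,\one\rangle$ do not. At each step, $(s,f)\mapsto s\one+f/\sqrt h$ identifies $\cV_v$ isometrically with $\cU_v$. Below, a prime refers to the improved feedback, while weights and norms are those of the current step.

\begin{proposition}\label{prop:limit}
In the limit, the feedback at each step is described by vectors $\eps\in\cV_o$ and $e_v\in\cU_v$ for the non-leaf nodes $v$, all initially equal to $\one$. There are operators $S_v$ on $\cV_v$ with $\|I-S_v\|\le1$, equal to $I$ at the leaves, for which the following holds. At a non-leaf node $v$, write $e=e_v$, $\theta=\langle e,\one\rangle$ and $S=\bigoplus_cS_c$. Then $\theta>0$ and
\begin{gather}
\pi=\frac{h+\|e\|^2}{2\theta},\qquad e'=\pi\one+(I-S)(e-\pi\one),\qquad\eps'=(I-S_o)\eps,\label{rec}\\
S_v=G'SG^*,\qquad G=I+\theta^{-1}(\sqrt h\,\one-e)\langle\cdot,\one\rangle.\label{Srec}
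\end{gather}
The matrix $(\sqrt{\omega_j\omega_l}\,P_{jl})$ tends to a diagonal matrix. Its entry $0$ is $q_0+q_o\|\eps\|^2$, and its entry $j\ge1$ is $q_c\pi$, evaluated at the node of level $j$.
\end{proposition}
\begin{proof}
\emph{Step 1: the limit equations.} Write the feedback as $u=-\sum_{j<d}a_jz_j$, and put $P_{jl}=\Pi_{jl}/\omega_l$ for $j\le l$. The improved feedback has $a_j'=\Pi_{j,d-1}/q_d$. Entry $(j,l)$ of the Lyapunov equation reads $X_{jl}+\mathcal A_l\Pi_{jl}=o(1)\Pi$, where
\[
X_{jl}=1_{\{j<l,\,l\ge2\}}\Pi_{j,l-1}-1_{\{l=0\}}\Pi_{00}+1_{\{j=l\}}q_j+q_da_ja_l-a_j\Pi_{l,d-1}-a_l\Pi_{j,d-1}.
\]
Here $\omega_l\mathcal A_l$ is the generator of the letters $i_m$ with $m>l$, and $o(1)$ is a linear map tending to zero. Let $E_l$ denote the average over those letters. Then $(I-\mathcal A_l)^{-1}\to E_l$. After multiplication by $(I-\mathcal A_l)^{-1}$, our square linear system therefore converges to one equivalent to
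\begin{equation}\label{limsys}
E_lX_{jl}=0,\qquad\Pi_{jl}=E_l\Pi_{jl}.
\end{equation}
Convergence of the iterates follows by induction on $k$, once we know that \eqref{limsys} is nonsingular at each step.

\emph{Step 2: an identity.} Let $v$ have level $j$, with $1\le j<d$, and let $E_v$ be the average over the leaves below $v$. An element $f\in\mathbb R\times\cU_v$ assigns a number to $v$ and to each of its descendants. We view it as a list of functions $f_j,\dots,f_d$ on the leaves below $v$, with $E_lf_l=f_l$, and $E_lf_{l+1}=0$ for $j<l<d$. Then $q_v\langle f,g\rangle=\sum_lE_v[q_lf_lg_l]$. Put
\[
Vf=f_d+\sum_{l=j}^{d-1}a_lf_l,\qquad Yf=q_df_d+\sum_{l=j}^{d-1}\Pi_{l,d-1}f_l=q_dV'f.
\]
Extend $X$ symmetrically. By \eqref{limsys}, $\sum_{j\le m,l<d}E_v[X_{ml}f_mg_l]=0$. In the sum $\sum_{j\le m<l\le d}E_v[\Pi_{m,l-1}(f_mg_l+g_mf_l)]$, only the term with $l=j+1$ survives. Rearranging gives
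\begin{equation}\label{ident}
q_v\langle f,g\rangle+\Pi_{jj}(f_jE_vg_{j+1}+g_jE_vf_{j+1})=E_v[Vf\,Yg+Yf\,Vg-q_dVf\,Vg].
\end{equation}
The same computation applies with $j=0$ to $f=(f_0,\tilde f)$ and $g=(g_0,\tilde g)$ in $\mathbb R\times\cV_o$. The left side is then $(q_0-\Pi_{00})f_0g_0+q_o\langle\tilde f,\tilde g\rangle$.

\emph{Step 3: nonsingularity.} Call the feedback \emph{regular} if, for every $v$, the map $V$ is a bijection from $\cV_v$ to the functions on the leaves below $v$. These spaces have equal dimension. If bijectivity holds for the children of $v$, we define $e_v$ by $V(1,-e_v)=0$. It then holds for $v$ exactly when $\theta\ne0$. Likewise, define $\eps$ by $V(1,\eps)=0$. By induction from the leaves, the initial feedback is regular, with $e_v=\one$ and $\eps=\one$.

For a regular feedback, consider the homogeneous version of \eqref{limsys}, in which all weights are zero. Identity \eqref{ident} with $f=g=(1,-e_v)$ gives $\Pi_{jj}=0$. Letting $g$ range over $\{0\}\times\cU_v$ then gives $Y(1,-e_v)=0$. The same argument applies for $j=0$. By downward induction on $j$, all the $\Pi_{j,d-1}$ vanish, and then \eqref{limsys} gives $\Pi=0$. So the system is nonsingular.

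\emph{Step 4: the recursion.} On $\cV_v$, let $\mathcal B_v(f,g)=E_v[q_dV'f\,Vg]/q_v$. By \eqref{ident}, $2\mathcal B_v(f,f)\ge\|f\|^2$. Hence $V'$ is injective on $\cV_v$, and the improved feedback is regular. Define $S_v$ by $\mathcal B_v(S_vf,g)=\langle f,g\rangle$. Then $\|S_vf\|^2\le2\langle f,S_vf\rangle$, that is, $\|I-S_v\|\le1$.

Let $\mathcal B$ be the average of the forms $\mathcal B_c$, a form on $\cU_v$. Taking $f=g=(1,-e)$ in \eqref{ident} gives $\Pi_{jj}=q_c\pi$. Keeping this $f$ and taking $g$ in $\{0\}\times\cU_v$ gives
\[
\langle\pi\one-e,g\rangle=\mathcal B(e'-e,g).
\]
This is the recursion for $e$. The formulas for $\Pi_{00}$ and $\eps'$ follow in the same way. Since $\|e-\pi\one\|^2=\pi^2-h$ and $\|I-S\|\le1$, we obtain
\begin{equation}\label{mono}
h+\|e'\|^2\le2\pi\theta'.
\end{equation}
In particular, $\theta'>0$.

Finally, $f\mapsto\sqrt h\,[(0,f)+\theta^{-1}\langle f,\one\rangle(1,-e)]$ maps $\cU_v$ onto $\cV_v$, and is the map $G$ under our identification. It satisfies $VG=\sqrt h\,V$. Hence $\mathcal B_v(G'f,Gg)=\mathcal B(f,g)$, which gives \eqref{Srec}.
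\end{proof}

With all weights equal to one, the proposition gives a positive definite $P_0$ that does not depend on the regime. So the initial closed loop is Hurwitz when the scales are well separated, as a programmed problem requires. For $d=2$, the proof also covers the initial feedback $u=\theta_0(z_0-z_1)$ with $\theta_0>0$, for which $e_o=\theta_0\one$ and $\eps=\one$.

We record some consequences. By \eqref{mono}, $q_c\pi$ is nonincreasing in $k$. By \eqref{rec},
\[
\pi\ge\sqrt h,\qquad\|e-\pi\one\|\le\pi,\qquad\|e\|\le2\pi.
\]
Let $\sigma_v=\langle S_v\one,\one\rangle\in[0,2]$, and let $\bar\sigma$ be the average of $\sigma_c$ over the children of $v$. Since $G^*\one=\theta^{-1}\sqrt h\,\one$,
\begin{equation}\label{sigma}
\sigma_v=\frac{h\bar\sigma}{\theta\theta'},\qquad\|S_v\one\|^2\le2\sigma_v.
\end{equation}

\section{Holding a suboptimal feedback}\label{sec:hold}

Fix $n\ge3$ and $L\ge2$, and put
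\[
d=n-1,\qquad T=L^{n-2},\qquad b=2T+2,\qquad K=b^{C_1L},\qquad\eta=K^{-3n},
\]
where $C_1$ is a large absolute constant. All constants implied by $O(\cdot)$ in this section and the next are absolute and independent of $C_1$. Note that $K\ge2^{C_1n}$.

Let $\varphi=2\eta/(1+2\eta)$. A \emph{clock at time $a\ge1$} is a nonincreasing sequence $(\chi_k^a)_k$ such that
\[
1-2\eta\le\chi_k^a\le1\quad(k<a),\qquad\varphi\le\chi_k^a\le\varphi+\eta2^{a-k}\quad(k\ge a).
\]

Fix $0\le\tau\le T$, and suppose that clocks at times $1,\dots,\tau$ are given. The node $v=(i_2,\dots,i_j)$ is \emph{activated} at time $\tau_v=i_2+\dots+i_j$ if this sum is at most $\tau$. Otherwise $\tau_v=\infty$. Thus $\tau_o=0$, and at least half the children of every node are never activated.

The root has a constant weight $H\ge K$, to be chosen later. For the other nodes we first define ideal weights $\hat q_v(k)$. The children of the root have $\hat q=1$. If $c$ is a child of $v\ne o$, then $\hat q_c(k)=\hat q_v(k)$ for $k<\tau_v$, and $\hat q_c(k)=\hat q_v(k)/K$ for $k\ge\tau_v$. The actual weights are
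\[
q_v(k)=\hat q_v(\tau)+\sum_{a=1}^\tau\big(\hat q_v(a-1)-\hat q_v(a)\big)\chi_k^a.
\]
Since $K^{-n}\le\hat q_v\le1$, we have $q_v=\hat q_v(1+O(K^{-2n}))$. At step $\tau+j$, each weight is within a factor $1+2^{-j}$ of its limit. The ratio of the ideal weight of a node to that of an ancestor never increases. Hence the norm of a fixed vector at a later step is at most twice its norm at an earlier one.

Subscripts $k$ now indicate the step.

\begin{lemma}\label{lem:quiet}
There is an integer $\tau_*=O(n^2\log K)$, independent of $\tau$, of $H$ and of the clocks, such that the following hold.
\begin{itemize}
\item[(a)] $\|I-S_v\|\le1/K$ for $k<\tau_v$, and $\|e_v-\one\|\le1/K$ for $k\le\tau_v$.
\item[(b)] For $k\ge\tau+\tau_*$, we have $\|I-S_v\|\le\eta^2$ for all $v\ne o$. If $H=K$, then also $\pi_k\le2\sqrt H$ at the root.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $v$ and a small $\delta$. Suppose that, over a range of steps, all children of $v$ have $\|I-S_c\|\le\delta$, and $|h/\bar h-1|\le\delta$ for a constant $\bar h$. With $t_k=\pi_k/\sqrt{\bar h}\ge1/2$, formula \eqref{rec} gives
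\begin{equation}\label{heron}
e_{k+1}=\pi_k(\one+O(\delta)),\qquad t_{k+1}=(1+O(\delta))\,\frac{t_k+t_k^{-1}}2.
\end{equation}
Hence $|t_{k+1}-1|\le\frac34|t_k-1|+O(\delta)$. Once $t_{k-1}$ and $t_k$ are $1+O(\delta)$, both $G$ and $G'$ are $I+O(\delta)$. Then \eqref{Srec} gives $\|I-S_v\|\le C_2\delta$, with an absolute constant $C_2\ge1$.

Before time $\tau_v$, no descendant of $v$ is activated. We may take $\bar h=1$ throughout the subtree, and $e_0=\one$ is already at the equilibrium. Induction from the leaves gives errors $O(C_2^nK^{-2n})$, which proves (a).

For (b), take $\bar h$ to be the limit of $h$. At height $j$ above the leaves, use $\delta=C_2^{j-1-n}\eta^2$. Since $q_c\pi$ is nonincreasing, we always have $t_k\le K^{n+1}$, also at the root if $H=K$. So, after time $\tau$, each level reaches the required accuracy within $O(n\log K)$ steps of the level below it.
\end{proof}

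Let $v$ be a non-leaf node with $\tau_v<\infty$. Put $H_v=K$ if $v\ne o$, and $H_o=H$. For $k\ge\tau_v$, the weights $q_v$ and $q_c$ are constant up to a factor $1+O(1/K)$, and $h=H_v(1+O(1/K))$. We claim that
\begin{equation}\label{active}
\pi_{\tau_v}\ge H_v/3,\qquad\pi_{k'}\le2\pi_k,\qquad\pi_{k+1}\ge\pi_k/4,\qquad\theta_{k+1}\ge\pi_k/8
\end{equation}
for $k'\ge k\ge\tau_v$. The first bound follows from Lemma \ref{lem:quiet}(a), and the second from the monotonicity of $q_c\pi$. For the others, apply Lemma \ref{lem:quiet}(a) to the children that are never activated. By \eqref{rec}, their $\one$-components alone give $\|e_{k+1}\|\ge\pi_k/2$, in the norm of any step. Now use $\|e\|\le2\pi$ and \eqref{mono}.

The next lemma shows that an activated node freezes whatever acts through it, for as long as its $\pi$ stays large.

\begin{lemma}\label{lem:freeze}
Let $\tau_v<k'\le K^{1/8}$, and suppose that $\pi_k^2\ge H_vK^{1/2}/4$ at $v$ for $\tau_v<k<k'$. Let $f_k\in\cV_v$ satisfy
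\[
f_{\tau_v}=s\one+O(K^{-1/2}),\qquad f_{k+1}=s_k\one+(I-S_v)(f_k-s_k\one),
\]
with $|s|,|s_k|\le2$. Then $f_{k'}=(2s_{\tau_v}-s)\one+O(K^{-1/8})$.
\end{lemma}
\begin{proof}
At step $\tau_v$, Lemma \ref{lem:quiet}(a) gives $e=\one+O(1/K)$ and $\bar\sigma\ge1/4$. So $2\theta\pi=h+O(1)$ and $\theta'=\pi\bar\sigma+O(1)$. By \eqref{sigma}, $\sigma_v=2+O(1/K)$ and
\[
\|S_v\one-2\one\|^2\le4-2\sigma_v=O(1/K).
\]
With $y=2s_{\tau_v}-s$, this gives $f_{\tau_v+1}=y\one+O(K^{-1/2})$.

For $\tau_v<k<k'$, formulas \eqref{sigma} and \eqref{active} give $\|S_v\one\|^2=O(H_v/\pi_k^2)=O(K^{-1/2})$. Moreover,
\[
f_{k+1}-y\one=(I-S_v)(f_k-y\one)+(s_k-y)S_v\one.
\]
The operator $I-S_v$ is a contraction, and the norms $\sqrt{q_v}\,\|\cdot\|$ do not increase with $k$. So the errors add up to $O(K^{1/8}K^{-1/4})$.
\end{proof}

We say that $v$ \emph{holds for $m$ steps} if $\pi_k\ge H_vK^{-1/4}$ for $\tau_v\le k\le\min(\tau_v+m,\tau)$.

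\begin{proposition}\label{prop:hold}
Let $m_0=\lceil20\log b\rceil$. Every activated node at height $j\ge1$ above the leaves holds for $L^jm_0$ steps. In particular, $\pi_\tau\ge HK^{-1/4}$ at the root.
\end{proposition}
\begin{proof}
For $j=1$, this follows from \eqref{active}, because $4^{-Lm_0}/3\ge K^{-1/4}$ for large $C_1$.

Suppose that the activated children of $v$ hold for $m\ge2m_0$ steps. Call $k\in[\tau_v,\tau]$ \emph{good} if $k=\tau_v$ or $\pi_k\ge\frac34\pi_{k-1}$. For a good $k$, let $c$ be the child activated at time $k$. By Lemma \ref{lem:quiet}(a) and \eqref{rec}, the $c$-component of $e_k/\pi_k$ is $s\one+O(\sqrt b/K)$. Here $s=1/\pi_k$ if $k=\tau_v$, and $s=\pi_{k-1}/\pi_k$ otherwise. In both cases $0<s\le4/3$.

Apply Lemma \ref{lem:freeze} at $c$ to the $c$-components of $e_l/\pi_k$, $l\ge k$, with $s_l=\pi_l/\pi_k$. For $k<k'\le\min(k+m,\tau)$, it shows that the $c$-component of $e_{k'}$ has norm at least $\pi_k/2$. Therefore
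\begin{equation}\label{relay}
\pi_{k'}\ge\frac{\|e_{k'}\|}2\ge\frac{\pi_k}{4\sqrt b}.
\end{equation}

If $k+m\le\tau$, there is another good step in $(k+m/2,k+m]$. Otherwise $\pi_{k+m}\le2(3/4)^{m/2}\pi_k$, which contradicts \eqref{relay}. Starting from $\tau_v$, we can thus reach any $k'\le\min(\tau_v+Lm,\tau)$ by at most $2L+1$ applications of \eqref{relay}. For large $C_1$, this gives
\[
\pi_{k'}\ge\tfrac13H_v(4\sqrt b)^{-2L-1}\ge H_vK^{-1/4}.
\]
So $v$ holds for $Lm$ steps. The root has height $n-2$, and $\tau\le L^{n-2}$.
\end{proof}

\section{Proof of the lower bound}\label{sec:clock}

We now use the tree to build later clocks from earlier ones. The value of $\kappa$ does not grow in this process. Throughout, realizability refers to
\[
\kappa=16^{\tau_*}K\eta^{-6},\qquad\text{for which}\quad\log\kappa=O(n^2\log K).
\]
Let $s=\log(4/\eta)$, and let $J$ be the largest integer with $\coth(2^{-J}s)\le K^{1/4}$. Then $J\ge1$, $2^J\le K$ and $\coth(2^{-J}s)\ge K^{1/4}/2$.

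\begin{lemma}\label{lem:gate}
Let $0\le p\le T$, and suppose that there are realizable clocks at times $1,\dots,p$. Then there is a realizable sequence $(y_k)$ with $y_0\le\eta^{-4}$ and
\[
y_k\ge1/\eta\quad(k\le p),\qquad\eta\le y_k\le\eta+\eta2^{p+1-k}\quad(k>p).
\]
\end{lemma}
\begin{proof}
We first arrange that the vector $\eps$ of Proposition \ref{prop:limit} satisfies
\begin{equation}\label{gate}
\|\eps_p\|\ge\eta/10,\qquad\|\eps_{k+1}\|\le\eta\|\eps_k\|\quad(k\ge p).
\end{equation}
We use the identities $\frac12(\coth a+\tanh a)=\coth2a$ and $1-\tanh a\tanh2a=\sech2a$, and the bounds
\begin{equation}\label{sech}
\prod_{j\ge1}\sech(2^{-j}s)\ge e^{-s}=\eta/4,\qquad\sech s\le\eta/2.
\end{equation}

\emph{Case 1: $p<\tau_*+J$.} Use \eqref{tree} with $d=2$, $b=1$, $q_1=q_2=1$, and the initial feedback $u=\theta_0(z_0-z_1)$ with $\theta_0=\coth(2^{-p-1}s)$. Then $\pi_k=\theta_{k+1}=\coth(2^{k-p}s)$. By \eqref{sigma}, $\eps_{k+1}=\sech(2^{k-p}s)\,\eps_k$. So \eqref{gate} follows from \eqref{sech}.

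\emph{Case 2: $p\ge\tau_*+J$.} Use the tree of Section \ref{sec:hold} with $\tau=p-\tau_*-J$, and put $k_1=\tau+\tau_*=p-J$. At the root, $t_k=\pi_k/\sqrt H\ge1$ is nonincreasing in $k$ and continuous in $H$. For $H=K$, Lemma \ref{lem:quiet}(b) gives $t_{k_1}\le2$. For $H=16^{\tau_*}K$, Proposition \ref{prop:hold} and \eqref{active} give $t_{k_1}\ge K^{1/4}$. Choose $H$ between these values so that
\[
t_{k_1}=\coth(2^{-J}s).
\]
Then $t_k\ge K^{1/4}/2$ for $k\le k_1$. Lemma \ref{lem:freeze}, applied at the root with all $s_k=0$, gives $\eps_{k_1+1}=-\one+O(K^{-1/8})$.

For $k\ge k_1$, formula \eqref{heron} holds at the root with $\delta=\eta^2$. The map $t\mapsto(t+t^{-1})/2$ is $1$-Lipschitz in logarithmic coordinates. Hence
\[
t_k=(1+O(J\eta^2))\coth(2^{k-p}s)\qquad(k_1\le k\le p).
\]
For $k>k_1$, formulas \eqref{heron} and \eqref{Srec} give
\[
I-S_o=\Big(1-\frac1{t_{k-1}t_k}\Big)\one\langle\cdot,\one\rangle+O(\eta^2).
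\]
For $k_1<k\le p$, the scalar factor is $\sech(2^{k-p}s)+O(J\eta^2)$. After step $p$ it remains nonnegative and does not increase. Since $J^2\eta$ is small, \eqref{sech} gives \eqref{gate}.

\emph{Realizability.} The recursion does not involve $q_0$. In either case, choose $q_0=\eta^2q_o\|\eps_p\|^2$, and set
\[
y_k=\frac{q_0+q_o\|\eps_k\|^2}{\eta q_o\|\eps_p\|^2}=\eta+\frac{\|\eps_k\|^2}{\eta\|\eps_p\|^2}.
\]
The norms $\|\eps_k\|$ do not increase and start at $1$. So \eqref{gate} gives the stated bounds. By Proposition \ref{prop:limit}, $(y_k)$ is a pointwise limit of positive multiples of the $(0,0)$ entries of the iterates for \eqref{tree}.

It remains to check the hypotheses of Lemma \ref{lem:prog} when the scales are well separated. Only the form $z_d$ involves $u$, and $d\le n-1$. All floors are at least $\eta^5$, and no weight exceeds its floor by a factor greater than $K^n$. The form
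\[
F[z]=\tfrac12\eta^5\sum_{j<d}z_j^2/\omega_j
\]
satisfies $\cD F\ge-\eta^5\sum_{j\le d}z_j^2$, so it is a subsolution for the floor weights. At step $0$, the diagonal entries in Proposition \ref{prop:limit} are at most $2\cdot16^{\tau_*}K$ in both cases. Hence $P_0<\kappa F$.
\end{proof}

\begin{proposition}\label{prop:clock}
There are realizable clocks at all times $1,\dots,T$.
\end{proposition}
\begin{proof}
We argue by induction on the time $a$. If $a=1$, let $Y_k=2\eta$ for all $k$. If $a\ge2$, let $Y_k=\eta+y_k$, with $(y_k)$ given by Lemma \ref{lem:gate} for $p=a-2$. Consider the programmed problem with one regime,
\[
\dot z=-z/2,\qquad\ell_k=u^2+Y_k(z-u)^2,
\]
and the initial feedback $u=z$. Its iterates are
\[
\chi_0=1,\qquad\chi_{k+1}=\frac{Y_k^2+Y_{k+1}}{(1+Y_k)^2}.
\]
For $k\le a-2$, we have $Y_k\ge1/\eta$, so $\chi_{k+1}\ge1-2\eta$. For $k\ge a-1$,
\[
\varphi\le\frac{Y_{k+1}}{1+Y_{k+1}}\le\chi_{k+1}\le\frac{Y_k}{1+Y_k}\le\varphi+\eta2^{a-1-k}.
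\]
Thus $(\chi_k)$ is a clock at time $a$.

Two forms involve $u$, and $2\le n-1$. The floors are at least $\eta$, and $Y_0<\kappa\eta$. The constant $F=\eta/2$ is a subsolution for the floor weights, and $\chi_0<\kappa F$. By Lemma \ref{lem:prog}, the clock is realizable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a realizable clock at time $T$. There are an admissible problem, a regime $i$ and a vector $x$ such that
\[
P_{T-1}(i)[x]\ge1-3\eta,\qquad P_*(i)[x]\le P_T(i)[x]\le4\eta.
\]
Hence $\kappa_{T-1}>2$, and $N\ge T=L^{n-2}$. Since $b\le L^n$, we have $\log K\le C_1nL\log L$. So $\log\kappa_0\le\log\kappa\le C_0n^3L\log L$ for an absolute constant $C_0$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Let $N(n,\kappa)$ be the supremum of $N$ over all problems with positive definite weights, state dimension $n$ and $\kappa_0\le\kappa$, with no restriction on the finite chain. We have shown that $N(1,\kappa)\le\lceil\log_2\kappa\rceil$ and that, for fixed $n\ge3$ and $\kappa\to\infty$,
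\[
(\log\kappa)^{n-2-o(1)}\le N(n,\kappa)\le\lceil(8\kappa)^{2n}\log\kappa\rceil.
\]
A large chain with many time scales can therefore increase the number of Lyapunov equations enormously, but never beyond a bound that depends on $n$ and $\kappa$ alone.

Three questions remain open. First, the two bounds do not match; we expect $N(n,\kappa)$ to be polynomial in $\log\kappa$ for each fixed $n$, but have not proved this. Second, our examples use control-dependent noise to lower the effective control weight, and we do not know whether a similar lower bound holds when $D=0$. Third, the time scales are separated by a limiting argument. A quantitative version would show how well conditioned the coefficients of a slow example can be.

\end{document}
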